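# Optimality of the Sparse Johnson-Lindenstrauss Transform in Even Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Jayram and Nelson analyze the Sparse Johnson-Lindenstrauss Transform (SJLT) through an even moment of its error, and through the moment generating function (MGF). We show that in sufficiently high ambient dimension, no other sparse matrix does substantially better by these measures.

Fix the number of rows $m$, the column sparsity $s$, an even $q\le m$, and a unit vector $x$, padded with sufficiently many zeros. Every random matrix with these parameters has, on some signed permutation of $x$, an $L_q$ error at least a constant times the smaller of $1$ and the SJLT's $L_q$ error. Nothing is assumed about the entries or their dependence.

For worst-case inputs, $q\ge4$ and small $\varepsilon$, achieving $L_q$ error $\varepsilon$ with $O(q/\varepsilon^2)$ rows in dimension $d\ge\varepsilon^{-q}$ requires $s=\Omega(q/\varepsilon)$. This is tight, and for moment guarantees it removes the $\log(1/\varepsilon)$ loss in the lower bound of Nelson and Nguyễn. For $\sqrt m\le s\le cm$ and $d\ge m^s$, we also show that the range of the MGF bound is optimal up to a constant. The main tool is a Welch bound for sparse vectors.

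**Keywords and phrases** dimensionality reduction, sparsity lower bounds, JL moment property, Welch bound

## 1 Introduction

The cost of applying a linear dimensionality-reducing map to a sparse vector is governed by the number of non-zero entries in a column of its matrix. Call a matrix *$s$-sparse* if each column has at most $s$ of them. For a random $A\in\mathbb R^{m\times d}$ and a unit vector $x$, the error of interest is
$$Z_A(x)=|Ax|^2-1,$$
where $|\cdot|$ is the Euclidean norm. The Johnson-Lindenstrauss (JL) lemma [6] follows from any guarantee $\mathbb P(|Z_A(x)|>\varepsilon)<\delta$ with $m=O(\varepsilon^{-2}\log(1/\delta))$. Improving on [3], Kane and Nelson [7] achieved this with $s=O(\varepsilon^{-1}\log(1/\delta))$. Their construction is the SJLT.

Cohen, Jayram and Nelson [2] gave two short analyses of the SJLT $\Pi$. Each establishes more than a tail bound at a single $\varepsilon$. The first gives the moment bound
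$$\|Z_\Pi(x)\|_q\lesssim\varepsilon\qquad\text{for } m\simeq q/\varepsilon^2,\quad s\simeq q/\varepsilon. \tag{1}$$
A guarantee of this form is called the *JL moment property* in [7], where it is used for approximate matrix multiplication. The second gives
$$\mathbb E\cosh(tZ_\Pi(x))\le\exp(K^2t^2/m)\qquad\text{for }|t|\le s/K,\quad K=4\sqrt2. \tag{2}$$
Skórski [10] later obtained better constants in the tail bound. Cohen [1] showed that multiplying $m$ by $B$ allows $s$ to be divided by $\log B$.

Tight lower bounds have been proved for particular constructions. Kane and Nelson [7] showed that their own matrices need the stated sparsity. Jagadeesan [5] gave tight bounds for the SJLT with uniformly random supports in terms of the $\ell_\infty$ norm of the input.

For arbitrary matrices, the best bound we know of is due to Nelson and Nguyễn [9]: preserving the distances among $n$ points can require $s=\Omega(\varepsilon^{-1}\log n/\log(m/\log n))$. Høgsgaard et al. [4] extended this to $d\ll n$. Applied to (1) with $n=e^{\Theta(q)}$, it gives only $s=\Omega(q/(\varepsilon\log(1/\varepsilon)))$. This leaves room for (1) and (2) to be improved by correlated signs, unequal magnitudes, or supports taken from a code. It also leaves room for much larger gains on particular kinds of input.

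**Our Main Contribution.** We rule out such improvements when $d$ is large. Given $x\in\mathbb R^d$, let $\tilde x$ be obtained by permuting its coordinates and changing their signs uniformly at random, independently of $A$.

▶ **Theorem 1.** *There is an absolute constant $c>0$ such that the following holds. Let $1\le s\le m$, let $2\le q\le m$ be even, and let $x\in\mathbb R^d$ be a unit vector with $k$ non-zero coordinates. For every random $s$-sparse $A\in\mathbb R^{m\times d}$, and every SJLT $\Pi$ with the same parameters,*
$$\|Z_A(\tilde x)\|_q\ \ge\ c\min\{1,\|Z_\Pi(x)\|_q\}-k^2(k^2/d)^{1/q}.$$

The matrix $A$ may be designed for this $q$ and for the magnitudes of the coordinates of $x$. It lacks only their positions and signs. The minimum with $1$ is needed because of $A=0$, and a term depending on $d$ is needed because of the identity matrix. For worst-case inputs we obtain the following converses to (1) and (2).

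▶ **Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds. Let $q\ge4$ be even, $0<\varepsilon\le\varepsilon_0$, $2\le B\le e^q$, $m\le Bq/\varepsilon^2$ and $d\ge\varepsilon^{-q}$. If a random $s$-sparse $A\in\mathbb R^{m\times d}$ has $\|Z_A(x)\|_q\le\varepsilon$ for all unit $x$, then*
$$s\gtrsim\frac{q}{\varepsilon\log B}.$$

▶ **Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $K\ge2$, $T>0$, $\sqrt m\le s\le m/K^C$ and $d\ge m^s$. Suppose a random $s$-sparse $A\in\mathbb R^{m\times d}$ has $\mathbb E\cosh(tZ_A(x))\le\exp(K^2t^2/m)$ for all unit $x$ and all $|t|\le T$. Then $T\lesssim s\log K$. The same conclusion follows from the weaker hypothesis*
$$\mathbb P(|Z_A(x)|>\varepsilon)\le2\max\{e^{-\varepsilon^2m/(4K^2)},\,e^{-\varepsilon T/2}\}\quad\text{for all unit }x\text{ and all }\varepsilon>0. \tag{3}$$

These results concern moments, and tail bounds that hold at all scales at once, as the tail bound derived from (2) in [2] does. We claim no improvement on [9] for a tail guarantee at a single pair $(\varepsilon,\delta)$.

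## 2 Preliminaries

The symbols $\lesssim,\gtrsim,\simeq$ hide absolute constants, and logarithms are natural. We write $\|X\|_a=(\mathbb E|X|^a)^{1/a}$ for random variables and $|y|_a$ for the $\ell_a$ norm of a vector. The vector $\mathbf 1_k$ consists of $k$ ones followed by zeros. A sequence $y$ is *sorted* if it is nonnegative, nonincreasing and eventually zero. We then put $\bar y_k=(y_1+\dots+y_k)/k$.

Unless stated otherwise, $1\le s\le m$, $p=s/m$, and $q$ is even with $2\le q\le m$. A *random column* is an $s$-sparse random vector $u\in\mathbb R^m$ that takes finitely many values and has the same law as $-u$. It is *normalized* if $\mathbb E|u|^2=1$. Independent copies of $u$ are denoted $u',u_j,u_j'$, and
$$Q_u(x)=\sum_{i\ne j}x_ix_j\langle u_i,u_j\rangle .$$

We use the following estimate of Latała.

▶ **Theorem 4** ([8, Corollary 2]). *If $X,X_1,\dots,X_k$ are i.i.d. and symmetric, and $a\ge2$, then*
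$$\|X_1+\dots+X_k\|_a\simeq\sup\Big\{\frac a\ell\Big(\frac ka\Big)^{1/\ell}\|X\|_\ell\ :\ \max\{2,a/k\}\le\ell\le a\Big\}.$$

We also need two elementary bounds for integers $n\ge1$. The first implies the lower bound in the second:
$$\prod_{i=0}^{n-1}\Big(1-\frac i\kappa\Big)\ge\frac{n!}{n^n}\ge e^{-n}\quad(n\le\kappa),\qquad (p/e)^n\le\binom sn\Big/\binom mn\le p^n\quad(n\le s). \tag{4}$$

As in [2], an *SJLT* is a matrix with entries $\Pi_{r,i}=\eta_{r,i}\sigma_{r,i}/\sqrt s$. The $\sigma_{r,i}$ are independent uniform signs, independent of the indicators $\eta_{r,i}$, and:

- (a) exactly $s$ indicators in each column equal $1$;
- (b) every indicator has mean $p$;
- (c) $\mathbb E\prod_{(r,i)\in S}\eta_{r,i}\le p^{|S|}$ for every set $S$ of entries.

Let $\pi$ be uniform on the vectors with exactly $s$ non-zero entries, each $\pm1/\sqrt s$. The next lemma is a variant of the monomial comparison in [2].

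▶ **Lemma 5.** *Every SJLT satisfies $\|Z_\Pi(x)\|_q\le e\|Q_\pi(x)\|_q$ for unit $x$.*

**Proof.** By (a), $Z_\Pi(x)$ contains only terms with $i\neq j$. Expand its $q$th power and average over the signs. A surviving monomial uses each entry an even number of times. So it has a nonnegative coefficient and involves a set $S$ of at most $q$ entries.

The product of its indicators vanishes if $S$ has more than $s$ entries in one column. Otherwise its mean is at most $p^{|S|}$. For independent copies of $\pi$, the mean is at least $(p/e)^{|S|}$ by (4). ◀

▶ **Remark 6.** The same expansion applies to even moments of $\langle\sum_j y_j\pi_j,\sum_j y_j\pi_j'\rangle$, and of $\langle v,\pi\rangle$ for fixed $v$. By the upper bound in (4), these moments can only grow if all indicators are replaced by independent Bernoulli variables of mean $p$.

## 3 Proof Overview

**Two columns.** On $x=(e_1+e_2)/\sqrt2$, the off-diagonal error is $\langle u,u'\rangle$. As in Welch's bound [11], an even moment of this inner product is a sum of squares. We keep the squares that do not depend on the signs of $u$. For unit $u$, they add up to the probability that two random multisets of rows coincide. Sparsity forces these multisets to have few distinct elements with noticeable probability, which makes a coincidence likely enough.

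The resulting bound charges $(s^2/(nm))^n$ for $n$ shared rows. The pigeonhole argument of [9] charges about $(s/m)^n$. At $n\simeq\varepsilon s$, this difference accounts for the factor $\log(1/\varepsilon)$.

**General inputs.** The $L_q$ norm of $Q_u(x)$ splits into a contribution from the largest coordinate and the square of a symmetric seminorm of the other coordinates. For the first part, we show that a constant share of the columns, weighted by squared length, obey the two-column bound for all moments at once. For the second, we prove four lower bounds valid for every normalized $u$, and show that their sum is an upper bound for $\pi$. That upper bound applies Theorem 4 row by row, an approach used by Jagadeesan [5].

## 4 Our lower bounds

### 4.1 A Welch bound for sparse vectors

For an integer $\kappa\ge1$, define
$$\Psi_q(\kappa)=\max_{1\le n\le\min\{\kappa,q/2\}}\ \frac n\kappa\Big(\frac{\kappa^2}{qm}\Big)^{n/q},$$
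where $n$ is real. The expression being maximized equals $(n/\kappa)^{1-2n/q}(n^2/(qm))^{n/q}$, so $\Psi_q(\kappa)\le1$.

▶ **Theorem 7.** *Let $v,v'\in\mathbb R^m$ be i.i.d. bounded random vectors with at most $\kappa$ non-zero entries. For even $2\le q\le m$,*
$$\|\langle v,v'\rangle\|_q\ge\tfrac1{18}\,\Psi_q(\kappa)\,\big\||v|\big\|_q^2 .$$

**Proof.** By independence,
$$\mathbb E\langle v,v'\rangle^q=\sum_{r_1,\dots,r_q\in[m]}(\mathbb E\,v_{r_1}\cdots v_{r_q})^2 .$$
Keep only the sequences whose two halves are orderings of the same multiset $M$ of size $q/2$. If $M$ has $o(M)$ orderings, its sequences contribute $\big(\mathbb E\,o(M)\prod_{r\in M}v_r^2\big)^2$.

For $v\ne0$, let $w$ be the probability vector $w_r=v_r^2/|v|^2$. Then $o(M)\prod_{r\in M}v_r^2=|v|^q\,\mathbb P_w(M)$, where $\mathbb P_w(M)$ is the probability that $q/2$ independent draws from $w$ form $M$.

Fix an integer $1\le n\le\min\{\kappa,q/2\}$, and let $D$ be the number of distinct symbols drawn. At most $2^q\binom mn$ multisets have at most $n$ distinct elements. Cauchy-Schwarz over these multisets gives
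$$\mathbb E\langle v,v'\rangle^q\ge\frac{\big(\mathbb E\,|v|^q\,\mathbb P_w(D\le n)\big)^2}{2^q\binom mn}. \tag{5}$$

Among distributions on $\kappa$ symbols, the uniform one minimizes $\mathbb P_w(D\le n)$. We recall the classical argument. Fix two symbols with relative weights $\theta$ and $1-\theta$. Condition on which draws land in this pair, and on the outcomes of all other draws. If $i\ge1$ draws land in the pair, it contributes one distinct symbol with probability $\theta^i+(1-\theta)^i$, and two otherwise. Equalizing the two weights therefore cannot increase $\mathbb P_w(D\le n)$. So a minimizer of least Euclidean norm is uniform.

In the uniform case, consider the event that the first $n$ draws are distinct and every later draw repeats one of them. By (4), it shows that $\mathbb P_w(D\le n)\ge e^{-n}(n/\kappa)^{q/2-n}$. Substituting this and $\binom mn\le(em/n)^n$ into (5) yields
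$$\mathbb E\langle v,v'\rangle^q\ge2^{-q}e^{-3n}\Big(\frac n\kappa\Big)^q\Big(\frac{\kappa^2}{nm}\Big)^n(\mathbb E|v|^q)^2 .$$
Take $q$th roots, using $2e^{3n/q}<9$ and $nm\le qm$. Finally, allowing real $n$ changes the maximum by a factor of at most $2$: round $n$ up if $\kappa^2\ge qm$, and down otherwise. ◀

### 4.2 Worst-case inputs

We first pass from a matrix to independent random columns.

▶ **Lemma 8.** *Let $A$ be a fixed $s$-sparse matrix, and let $u$ be a uniformly chosen column of $A$ times a uniform sign. Let $x$ be a unit vector with $k$ non-zero coordinates, and suppose $\Delta=\|Z_A(\tilde x)\|_q\le1/2$. Then $\mathbb E|u|^2\ge1/2$ and*
$$\|Q_u(x)\|_q\le2\Delta+\tfrac32k^2(k^2/d)^{1/q}.$$

**Proof.** We may take $x$ sorted. Write $|A\tilde x|^2=Y+O$, where $Y$ is the average over the signs of $\tilde x$ and $O$ is the off-diagonal part. Jensen's inequality gives $\|Y-1\|_q\le\Delta$. Hence $\|O\|_q\le2\Delta$ and $\mathbb E|u|^2=\mathbb EY\ge1/2$. Since $x_1^2\ge1/k$, we also have $\||u|^2\|_q\le k\|Y\|_q\le3k/2$.

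Let $\mathcal E$ be the event that two of $u_1,\dots,u_k$ come from the same column index. Conditioned on its complement, $Q_u(x)$ has the law of $O$. The event $\mathcal E$ has probability at most $k^2/d$ and is independent of each individual $u_j$. As $|Q_u(x)|\le\sum_{j\le k}|u_j|^2$, we get $\|Q_u(x)1_{\mathcal E}\|_q\le k\cdot\frac{3k}2(k^2/d)^{1/q}$. ◀

Now let $A$ be random and $s$-sparse, with $d\ge2$, and take $x=(e_1+e_2)/\sqrt2$. Some realization of $A$ has $\Delta\le\sup_{|z|=1}\|Z_A(z)\|_q$. If $\Delta\le1/2$, apply Lemma 8 and Theorem 7 to $Q_u(x)=\langle u_1,u_2\rangle$. Otherwise use $\Psi_q(s)\le1$. In both cases,
$$\Psi_q(s)\lesssim\sup_{|z|=1}\|Z_A(z)\|_q+d^{-1/q}. \tag{6}$$

**Proof of Theorem 2.** Add zero rows so that $m=\lfloor Bq/\varepsilon^2\rfloor\ge q$. We may assume $s\le m$. Put
$$b=\max\{4,\log B\}\le q,\qquad n=q/b,\qquad \kappa=\max\{s,\lceil n\rceil\},\qquad w=n/(\kappa\varepsilon).$$
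The matrix is $\kappa$-sparse, so (6) gives
$$\varepsilon\gtrsim\Psi_q(\kappa)\ge\frac n\kappa\Big(\frac{\kappa^2\varepsilon^2}{Bq^2}\Big)^{1/b}=\varepsilon\,w^{1-2/b}(Bb^2)^{-1/b}\gtrsim\varepsilon\,w^{1-2/b}.$$
Since $1-2/b\ge1/2$, we get $w\lesssim1$, that is, $\kappa\gtrsim n/\varepsilon$. For small $\varepsilon_0$ this forces $\kappa>\lceil n\rceil$. Thus $s=\kappa\gtrsim q/(\varepsilon\log B)$. ◀

**Proof of Theorem 3.** The MGF hypothesis implies (3) by Markov's inequality with $t=\min\{\varepsilon m/(2K^2),T\}$. Integrating (3) gives $\|Z_A(x)\|_q\lesssim K\sqrt{q/m}+q/T$.

Let $b=C_1\log K$ for a large constant $C_1$, and set $C=C_1+1$. Choose an even $q$ between $e^bs^2/m$ and $2e^bs^2/m$. The assumptions on $s$ make this possible and give $b\le q\le s$. Taking $n=q/b$ shows that $\Psi_q(s)\gtrsim q/(bs)$. Moreover,
$$d^{-1/q}\le\frac1m\le\sqrt{\frac qm}\le\frac qs\,e^{-b/2}.$$
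By (6),
$$\frac q{bs}\lesssim\frac q{bs}\cdot bKe^{-b/2}+\frac qT .$$
As $C_1$ grows, $bKe^{-b/2}$ tends to zero uniformly in $K\ge2$. For large $C_1$ the first term on the right can therefore be absorbed, and $T\lesssim bs$. ◀

### 4.3 General inputs: splitting the quadratic form

For a random column $u$, put $V_y=\sum_jy_ju_j$ and $V_y'=\sum_jy_ju_j'$, and define
$$N_u(y)=\|\langle V_y,V_y'\rangle\|_q^{1/2},\qquad S_u(x)=\Big\|x_1\sum_{j\ge2}x_j\langle u_1,u_j\rangle\Big\|_q .$$
The Euclidean norm of the tensor $\mathbb EV_y^{\otimes q}$ is $N_u(y)^q$. Cauchy-Schwarz for tensors gives, for all $y,z$ and every fixed unit vector $\theta$,
$$\|\langle V_y,V_z'\rangle\|_q\le N_u(y)N_u(z),\qquad\|\langle V_y,\theta\rangle\|_q\le N_u(y). \tag{7}$$
The first inequality and bilinearity show that $N_u$ is a seminorm. It is invariant under permutations and sign changes, and hence nondecreasing in each $|y_j|$. Truncating a sorted $y$ to its first $k$ coordinates and averaging over their permutations gives
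$$N_u(y)\ge\bar y_kN_u(\mathbf 1_k). \tag{8}$$

▶ **Lemma 9.** *If $x$ is sorted and $y=(x_2,x_4,x_6,\dots)$, then $\|Q_u(x)\|_q\simeq S_u(x)+N_u(y)^2$.*

**Proof.** For a set $I$ of indices, let $X_I=\langle\sum_{i\in I}x_iu_i,\sum_{j\notin I}x_ju_j\rangle$. Negating the $u_i$ with $i\in I$ preserves the law of $Q_u(x)$ and subtracts $4X_I$ from it. So $\|X_I\|_q\le\|Q_u(x)\|_q/2$.

For $I=\{1\}$ this norm is $S_u(x)$. For $I$ the odd indices it is $\|\langle V_w,V_y'\rangle\|_q$, where $w=(x_1,x_3,\dots)$. That expression is convex and even in each $w_j$, and $w_j\ge y_j$, so it is at least $N_u(y)^2$. This proves the lower bound.

For the upper bound, let $z=(0,x_2,x_3,\dots)$, so that $\|Q_u(x)\|_q\le2S_u(x)+\|Q_u(z)\|_q$. Averaging over a uniformly random set $I$ gives
$$Q_u(z)=4\,\mathbb E_I\Big\langle\sum_{i\in I}z_iu_i,\sum_{j\notin I}z_ju_j\Big\rangle .$$
By (7) and monotonicity, $\|Q_u(z)\|_q\le4N_u(z)^2$. Splitting $z$ into its even and odd coordinates gives $N_u(z)\le2N_u(y)$. ◀

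It remains to compare $u$ with $\pi$ in each of the two terms.

### 4.4 The largest coordinate

▶ **Lemma 10.** *Every normalized random column satisfies $S_u(x)\gtrsim S_\pi(x)$.*

**Proof.** For even $2\le a\le q$, write $\psi_a=\Psi_a(s)$. Let $v^*$ be any fixed value of $\pi$. Remark 6 and Theorem 4, applied to $s$ summands with $n=a/\ell$, give
$$\|\langle v^*,\pi\rangle\|_a\lesssim\psi_a. \tag{9}$$
Define
$$\mathcal B_a=\{v:\ |v|\ge\tfrac12,\ \|\langle v,u\rangle\|_a<\psi_a|v|/72\},\qquad\beta_a=\mathbb E\,|u|^a1_{\mathcal B_a}(u).$$
Theorem 7, applied to $u1_{\mathcal B_a}(u)$ with exponent $a$, shows that
$$(\psi_a/18)^a\beta_a^2\le\mathbb E\,\langle u,u'\rangle^a1_{\mathcal B_a}(u)1_{\mathcal B_a}(u')\le(\psi_a/72)^a\beta_a .$$
Hence $\beta_a\le4^{-a}$, and $\mathbb E|u|^21_{\mathcal B_a}(u)\le2^{a-2}\beta_a\le2^{-a-2}$.

Let $\mathcal G$ consist of the $v$ with $|v|\ge1/2$ that lie in no $\mathcal B_a$. Then $\mathbb E|u|^21_{\mathcal G}(u)\ge1-\frac14-\frac1{12}=\frac23$, and so $\mathbb E|u|^q1_{\mathcal G}(u)\ge(2/3)^{q/2}$.

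Fix $v\in\mathcal G$. By (9) there is an absolute $c_1>0$ with $\|\langle v,u\rangle\|_a\ge c_1|v|\,\|\langle v^*,\pi\rangle\|_a$ for all even $a\le q$. The $q$th moment of a sum of independent symmetric variables is a polynomial in their even moments with nonnegative coefficients. Comparing term by term,
$$\mathbb E\Big(\sum_{j\ge2}x_j\langle v,u_j\rangle\Big)^q\ge c_1^q|v|^q\;\mathbb E\Big(\sum_{j\ge2}x_j\langle v^*,\pi_j\rangle\Big)^q .$$
Multiply by $x_1^q$, then integrate over $v=u_1\in\mathcal G$ and $v^*=\pi_1$. ◀

### 4.5 The other coordinates

For an integer $k\ge1$, define
$$P_k=k\Psi_q(ks),\qquad G_k=\max\Big\{\frac{nj^2}s\Big(\frac{kp^n}j\Big)^{2j/q}:\ 1\le j\le k,\ 1\le n\le s,\ nj\le\frac q2\Big\},$$
where $j$ and $n$ are real. Informally, $P_k$ measures pairwise collisions among $2k$ columns, and $G_k$ measures a group of $2j$ columns agreeing on $n$ rows. For sorted $y$, put
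$$\Phi(y)=\sqrt{\frac qm}\,|y|^2+\frac1s\Big(\frac{s^2}{qm}\Big)^{1/q}|y|_q^2+\sup_{k\ge1}\bar y_k^2(P_k+G_k).$$
We show that $N_\pi(y)^2\lesssim\Phi(y)\lesssim N_u(y)^2$, starting with the second inequality.

▶ **Lemma 11.** *For every normalized random column $u$ and sorted $y$, we have $N_u(y)^2\gtrsim\Phi(y)$.*

**Proof.** For the first term, apply Theorem 7 to $V_y$ with $\kappa=m$. Here $\mathbb E|V_y|^2=|y|^2$, and $n=q/2$ gives $\Psi_q(m)\ge\frac12\sqrt{q/m}$.

For the second term, keep only the diagonal entries of $\mathbb EV_y^{\otimes q}$. Cauchy-Schwarz, the symmetry of the $u_j$, and the bound $|u|_q^q\ge s^{1-q/2}|u|^q$ give in turn
$$N_u(y)^{2q}\ge\frac{(\mathbb E|V_y|_q^q)^2}m\ge\frac{(|y|_q^q\,\mathbb E|u|_q^q)^2}m\ge\frac{s^{2-q}}m|y|_q^{2q}.$$

By (8), it remains to show $N_u(\mathbf 1_k)^2\gtrsim P_k+G_k$. The vector $V_{\mathbf 1_k}$ is $ks$-sparse and has mean squared length $k$. So Theorem 7 gives $N_u(\mathbf 1_k)^2\gtrsim P_k$.

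For $G_k$, fix admissible $j$ and $n$. Rounding $n$ down loses a factor of at most $2$, so assume it is an integer. Put $a=q/j\ge2n$. Choose a uniformly random $n$-set $R\subseteq[m]$, and then a uniformly random unit vector $\theta$ supported on $R$.

Given $R$, each coordinate of $\theta$ in $R$ has $L_a$ norm $\|g_1\|_a/\||g|\|_a\gtrsim\sqrt{a/(n+a)}\gtrsim1$, where $g$ is a standard Gaussian vector in $\mathbb R^n$. Hence $\|\langle v,\theta\rangle\|_a\gtrsim\||v_R|\|_a$ for fixed $v$, where $v_R$ is the restriction of $v$ to $R$.

If $v$ is $s$-sparse, fix an $s$-set containing its support. By (4), $R$ lies in this set with probability at least $(p/e)^n$. Given that event, $|v_R|^2$ has mean $(n/s)|v|^2$. So $\||v_R|\|_a\gtrsim\sqrt{n/s}\,p^{n/a}|v|$.

Averaging over $v=u$, we find a fixed unit $\theta$ with $\|\langle u,\theta\rangle\|_a\gtrsim\sqrt{n/s}\,p^{n/a}$. Now (7) and Theorem 4, for the $q$th moment with $\ell=a$, give
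$$N_u(\mathbf 1_k)\ge\Big\|\sum_{i\le k}\langle u_i,\theta\rangle\Big\|_q\gtrsim j\Big(\frac kq\Big)^{j/q}\sqrt{\frac ns}\;p^{nj/q}.$$
Square this and use $(j/q)^{j/q}\gtrsim1$. ◀

The upper bound needs two auxiliary estimates. The first concerns a single row.

▶ **Lemma 12.** *Let $z$ be sorted, let $\ell\ge2$ be real, and let $W=\sum_iz_i\eta_i\sigma_i$. Here the $\eta_i$ are Bernoulli with mean $p$, the $\sigma_i$ are uniform signs, and all are independent. Suppose $\tau>0$ is an upper bound for*

1. *$\sqrt{\ell p}\,|z|$;*
2. *$\bar z_k\,j\,(kp/j)^{j/\ell}$, for all integers $k\ge1$ and real $1\le j\le\min\{k,\ell/2\}$;*
3. *$p^{1/\ell}|z|_\ell$.*

*Then $\|W\|_\ell\lesssim\tau$.*

**Proof.** Scale so that $\tau=e^{-3}$. We split $W$ into three sums, each of $L_\ell$ norm $O(1)$.

Let $k_0$ be the largest integer in $[0,\ell/2]$ with $p^{k_0/\ell}\ge e^{-3}$. If $k_0\ge1$, condition 2 with $j=k=k_0$ gives $z_1+\dots+z_{k_0}\le1$. This handles the indices $i\le k_0$.

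For the indices $i>k_0$ with $z_i>1$, condition 3 gives
$$\mathbb E\Big(\sum z_i\eta_i\Big)^\ell\le\prod\mathbb E(1+z_i\eta_i)^\ell\le\exp\Big(\sum p(2z_i)^\ell\Big)\le e.$$

Let $W_0$ be the sum over the remaining indices. Then $\log\mathbb Ee^{\pm\ell W_0}\le\sum p(\cosh(\ell z_i)-1)$. By condition 1, the terms with $\ell z_i<2$ total at most $p\ell^2|z|^2\le\ell$.

Group the other terms according to $b\le\ell z_i<2b$, for $b=2,4,8,\dots$. For a nonempty group, let $k>k_0$ be its largest index and put $j=\ell/b\in[1,\ell/2]$. We claim that $kp\le je^{-3b}$.

- If $k\ge j$, this follows from condition 2, since $\bar z_k\ge1/j$.
- If $k<j$, the maximality of $k_0$ gives $p<e^{-3\ell/k}<e^{-3b}$.

The group therefore contributes at most $kpe^{2b}\le\ell e^{-b}$. Summing over $b$ gives $\mathbb Ee^{\pm\ell W_0}\le e^{2\ell}$, and so $\mathbb E|W_0|^\ell\le\mathbb Ee^{\ell|W_0|}\le2e^{2\ell}$. ◀

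With independent indicators, $k$ columns may contain more than $ks$ non-zero entries. The second estimate shows that this does no harm when $k$ is large enough. Put
$$L=\log(e/p),\qquad h=\lfloor q/(2sL)\rfloor,\qquad\omega=s/\sqrt{qm}.$$

▶ **Lemma 13.** *For every integer $k>h$ and all real $1\le\nu\le q/2$ and $1\le j\le\min\{k,\nu\}$,*
$$\frac{\nu j}s\Big(\frac{kp}j\Big)^{2\nu/q}\lesssim G_k,\qquad\frac\nu s(k\omega)^{2\nu/q}\lesssim P_k+G_k .$$

**Proof.** The first expression is nondecreasing in $j$, so take $j=\min\{k,\nu\}$. If $\nu\le ks$, it is the term of $G_k$ with $n=\nu/j$.

If $\nu>ks$, it equals $(\nu k/s)p^{2\nu/q}$. The function $\nu e^{-2L\nu/q}$ decreases for $\nu\ge q/(2L)$, and $ks\ge q/(2L)$. Therefore
$$\nu p^{2\nu/q}\le e\,\nu e^{-2L\nu/q}\le e\,ks\,e^{-2Lks/q}\le e\,ks\,p^{2ks/q},$$
which reduces this case to $\nu=ks$.

The second expression is a term of $P_k$ if $\nu\le ks$. Otherwise $ks\le q$, so $(k\omega)^2\le\min\{1,kp\}$. For $ks<\nu\le2ks$, the expression is at most twice its value at $\nu=ks$. For $\nu>2ks$, it is at most $(\nu k/s)p^{\nu/q}$. This is twice the first expression with $j=k$ and $\nu/2$ in place of $\nu$. ◀

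▶ **Lemma 14.** *For sorted $y$, we have $N_\pi(y)^2\lesssim\Phi(y)$.*

**Proof.** Assume $y\ne0$ and write $\Phi=\Phi(y)$. If $h\ge1$, the first $h$ coordinates of $y$ have seminorm at most $h\bar y_h$, because $|\pi|=1$. Taking $j=h$ and $n=s$ gives $G_h\ge h^2p^{2sh/q}\ge h^2/e$, so $(h\bar y_h)^2\le e\Phi$. By the triangle inequality, it suffices to treat $z=(y_{h+1},y_{h+2},\dots)$.

For $k\ge1$ and $k'=\max\{k,h+1\}$ we have $\bar z_k\le\bar y_{k'}$. Both expressions in Lemma 13 are nondecreasing in $k$. Applying that lemma at $k'$ therefore gives
$$\bar z_k^2\,\frac{\nu j}s\Big(\frac{kp}j\Big)^{2\nu/q}\lesssim\Phi,\qquad\bar z_k^2\,\frac\nu s(k\omega)^{2\nu/q}\lesssim\Phi \tag{10}$$
for all $k\ge1$, $1\le\nu\le q/2$ and $1\le j\le\min\{k,\nu\}$.

Let $W_r,W_r'$ be independent copies of the variable $W$ of Lemma 12. By Remark 6 and Theorem 4,
$$N_\pi(z)^2\le\frac1s\Big\|\sum_{r=1}^mW_rW_r'\Big\|_q\lesssim\sup_{2\le\ell\le q}\gamma_\ell\|W\|_\ell^2,\qquad\gamma_\ell=\frac q{\ell s}\Big(\frac mq\Big)^{1/\ell}.$$
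Fix $\ell$. We check that $\gamma_\ell$ times the square of each quantity in Lemma 12 is $O(\Phi)$.

*Quantity 1.* Since $q\le m$ and $\ell\ge2$, we have $\gamma_\ell\,\ell p|z|^2=(q/m)^{1-1/\ell}|z|^2\le\Phi$.

*Quantity 2.* Put $\nu=qj/\ell\in[j,q/2]$ and $M=(m/q)^{\nu/q}$. Then
$$\gamma_\ell\,\bar z_k^2j^2\Big(\frac{kp}j\Big)^{2j/\ell}=\bar z_k^2\,\frac\nu s\,\big(jM^{1/j}\big)\Big(\frac{kp}j\Big)^{2\nu/q}.$$
If $M^{1/j}\le e$, use the first bound in (10). Otherwise $jM^{1/j}\le e^{j-1}M^{1/j}\le M$. The second bound in (10) then applies, because $M(kp)^{2\nu/q}=(k\omega)^{2\nu/q}$.

*Quantity 3.* Let $F_a=(\omega\sum_iz_i^a)^{1/a}$. Since $\gamma_\ell p^{2/\ell}|z|_\ell^2=\frac q{\ell s}F_\ell^2$, we need $F_\ell^2\lesssim\ell s\Phi/q$. The first two terms of $\Phi$ give $F_2^2\le s\Phi/q$ and $F_q^2\le s\Phi$. If $\ell>q/2$, it is enough that $F_\ell\le\max\{F_2,F_q\}$, by Hölder's inequality.

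If $\ell\le q/2$, use the second bound in (10) with $\nu=q/(2\ell)$. It provides $\lambda\ge F_2$ such that $\lambda^2\lesssim\ell s\Phi/q$ and $z_k(k\omega)^{1/(2\ell)}\le\lambda$ for all $k$. Thus $\omega\cdot\#\{i:z_i\ge t\}\le(\lambda/t)^{2\ell}$ for $t>0$. Separating the coordinates at height $\lambda$ gives
$$F_\ell^\ell\le\lambda^{\ell-2}F_2^2+\lambda^\ell+\int_\lambda^\infty\ell t^{\ell-1}(\lambda/t)^{2\ell}\,dt\le3\lambda^\ell.$$
Lemma 12 now gives $\gamma_\ell\|W\|_\ell^2\lesssim\Phi$. ◀

### 4.6 Completing the comparison

**Proof of Theorem 1.** The law of $Q_u(x)$ is unchanged when $x$ is replaced by its sorted absolute values. So Lemmas 9, 10, 11 and 14 give $\|Q_u(x)\|_q\gtrsim\|Q_\pi(x)\|_q$ for every normalized random column $u$. By scaling and Lemma 5, every random column satisfies
$$\|Q_u(x)\|_q\ge c_2\,\mathbb E|u|^2\,\|Z_\Pi(x)\|_q$$
for an absolute constant $c_2>0$.

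Fix a realization of $A$, and let $u$ and $\Delta$ be as in Lemma 8. Either $\Delta>1/2$, or that lemma gives
$$\Delta\ge\frac{c_2}4\|Z_\Pi(x)\|_q-k^2(k^2/d)^{1/q}.$$
The claimed inequality therefore holds for each realization, with $c=\min\{1/2,c_2/4\}$. Take the $L_q$ norm over $A$. ◀

▶ **Remark.** Theorem 2 is tight throughout its range of $B$. For a sorted $y$ with $|y|\le1$, we have $\bar y_k^2\le1/k$. Together with $p\le\omega$, this bounds every term of $\Phi(y)$ by a constant times
$$\max_{1\le n\le q/2}\frac ns\,\omega^{2n/q}.$$
Lemmas 5 and 14 and the decoupling step in Lemma 9 then give the same bound for $\|Z_\Pi(x)\|_q$, for every unit $x$. This bound is $O(\varepsilon)$ when $m\simeq Bq/\varepsilon^2$ and $s\simeq q/(\varepsilon\log B)$, which is the tradeoff of [1].

▶ **Remark.** Theorem 1 fails at $q=1$. Take $s\ge\sqrt m$ and $x=(e_1+e_2)/\sqrt2$. A matrix with one independent, uniformly placed random sign per column is $s$-sparse and has $\mathbb E|Z_A(\tilde x)|=1/m$. The SJLT with independent copies of $\pi$ as columns has $\|Z_\Pi(x)\|_2=m^{-1/2}$, and $\|Z_\Pi(x)\|_4\lesssim m^{-1/2}$ by (9). Hölder's inequality then gives $\mathbb E|Z_\Pi(x)|\gtrsim m^{-1/2}$.
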